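\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Sym}{Sym}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Dcl}{D_\alpha^{\mathrm{cl}}}

\title{Rigidity of Classicalization for Additive Quantum R\'enyi Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum R\'enyi divergence \emph{classicalizes} if, for each reference state and observable, the largest and smallest expectations over its balls agree at every radius with those of a single classical random variable. Rey-Bellet proved that the sandwiched divergence has this property and asked whether other families share it. We prove a converse at every finite order $\alpha>\frac12$. Consider all lower semicontinuous extensions of the classical R\'enyi divergence that are additive and monotone under channels, and for $\alpha\le1$ also smooth near the reference state. Among them, only the sandwiched divergence classicalizes. For $\alpha>1$ it suffices to test qubits. At $\alpha=1$ we obtain a converse to Stahl's theorem: in this class, the Bessis--Moussa--Villani positivity of the partition function characterizes the Umegaki relative entropy. Both the threshold and additivity are needed. The geometric divergence classicalizes at $\alpha=\frac12$, and at each higher finite order we construct a monotone, non-additive divergence that classicalizes.
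\end{abstract}

\section{Introduction}

Which measures of uncertainty about a quantum state turn the worst-case analysis of an observable into a classical problem? Given a reference state $\sigma$, an observable $L$ and a divergence $D$, put
\[
V(r;L)=\sup\{\tr L\rho:\ D(\rho\|\sigma)\le r\}.
\]
The expectations compatible with the budget $r$ lie in the \emph{uncertainty interval} $[-V(r;-L),V(r;L)]$. Rey-Bellet \cite{RB} showed that for the sandwiched R\'enyi divergence $D_\alpha$ \cite{ML,WWY}, $\alpha\ge\frac12$, these intervals are exactly those of a classical law on the spectral interval of $L$. He called this \emph{classicalization}. At $\alpha=1$ it rests on Stahl's theorem \cite{Stahl}, conjectured by Bessis, Moussa and Villani (BMV) \cite{BMV}, that $t\mapsto\tr e^{\log\sigma+tL}$ is the Laplace transform of a positive measure. At the other finite orders above $\frac12$ it rests on Hein\"avaara's tracial joint spectral measure \cite{Hei,RB2}.

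The first open problem of \cite[\S7]{RB} is whether other quantum R\'enyi divergences, such as the Petz and $\alpha$-$z$ families, classicalize. These families are a small part of the class of additive, monotone extensions of the classical divergence \cite{Roy}. We treat the class axiomatically, using no formula for $D$.

Our main result, Theorem~\ref{thm:main}, is that classicalization determines the divergence. Let $\frac12<\alpha<\infty$, and let $D$ be an additive, monotone, lower semicontinuous extension of the classical R\'enyi divergence of order $\alpha$. If $\alpha\le1$, assume also that $D(\cdot\|\sigma)$ is smooth near $\sigma$. Then
\[
D\ \text{classicalizes}\quad\Longleftrightarrow\quad D=D_\alpha .
\]
At $\alpha=1$ this says that Umegaki's is the only such relative entropy for which
\[
t\longmapsto\exp\max_\rho\{t\tr L\rho-D(\rho\|\sigma)\}
\]
is always the Laplace transform of a positive measure (Corollary~\ref{cor:stahl}). The theorem fails at $\alpha=\frac12$, and without additivity it fails at every order in its range (Propositions~\ref{prop:half} and~\ref{prop:nonadd}).

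The proof first reduces the problem to one function $\kappa$ of one real variable, the cost of slightly rotating a pure qubit state away from an eigenvector of the reference. For $\alpha>1$, additivity lets us compute the classical law of a slightly rotated projection in terms of $\kappa$, starting from either end of the spectrum. The two answers agree only for the sandwiched value of $\kappa$. For $\alpha\le1$ we use two copies of a qubit. Classicalization continues the partition function to complex observables, whereas additivity produces a pole unless a certain one-copy function is real on the edges of a strip. The location of that pole lies inside the domain of holomorphy when $\alpha>\frac12$, and the maximum principle then identifies $\kappa$.

\medskip\noindent\textbf{Related work.}
The axioms below are the usual ones for quantum relative entropies \cite{GT,Tom}. Roy \cite{Roy} recently described all their solutions on faithful states, as mixtures of limits of complex interpolation formulas. The sandwiched divergence is known to be the smallest solution \cite[\S4.2.2]{Tom}. The Umegaki relative entropy has been singled out by asymptotic continuity \cite{Mat1} and by superadditivity \cite{WGE}; see \cite{Gour,Longo} for recent characterizations. We know of no earlier characterization by classicalization or by BMV positivity.

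The implication from $D=D_\alpha$ to classicalization is that of \cite{RB}. For the converse we borrow three tools: the classification of monotone additive statistics by Mu, Pomatto, Strack and Tamuz \cite{MPST}, the idea of the regularized Uhlmann theorem of Mazzola, Sutter and Renner \cite{MSR}, and the Schur--Weyl picture behind local asymptotic normality for qubits \cite{GK}.

\medskip
Section~\ref{sec:frame} gives the definitions and states the theorem. Section~\ref{sec:pure} reduces it to pure qubit states. Sections~\ref{sec:big} and~\ref{sec:small} treat $\alpha>1$ and $\alpha\le1$. Section~\ref{sec:sharp} contains the two counterexamples, and Section~\ref{sec:disc} the remaining questions.

\section*{Notation}

All Hilbert spaces are finite-dimensional, and a unit vector is identified with its pure state. $D_\alpha$: the sandwiched divergence, with $D_1$ the Umegaki relative entropy. $\Dcl$: the classical R\'enyi divergence. We fix $\alpha\in[\frac12,\infty)$ and put
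\[
s=\frac{\alpha-1}{\alpha},\qquad f(x)=(1+sx)_+^{1/s},\qquad f^*(y)=\frac{y^\alpha-\alpha y}{\alpha-1}\quad(y\ge0).
\]
At $\alpha=1$ these mean $f(x)=e^x$ and $f^*(y)=y\log y-y$. The functions $f,f^*$ are convex conjugates. A Hermitian $L$ is \emph{admissible} if $s\ge0$, or if $s<0$ and $I+sL>0$.

\textbf{Qubit data.} For $N,\theta\in\mathbb R$ and $\gamma\in[0,\frac12)$,
\begin{gather*}
w=e^{-N},\qquad \sigma_N=\diag(1,w),\qquad \psi_\theta=(\cos\theta,\sin\theta),\\
\Pi_\theta=I-|\psi_\theta\rangle\langle\psi_\theta|,\qquad
\rho_{\theta,\gamma}=(1-\gamma)(I-\Pi_\theta)+\gamma\Pi_\theta .
\end{gather*}

\textbf{Cumulants.} $K_a(X)=a^{-1}\log\mathbb E\,e^{aX}$ and $\kappa_a(N)=(e^{aN}-1)/a$, both extended to $a\in\{0,\pm\infty\}$ by taking limits.

\section{The framework}\label{sec:frame}

\subsection{Divergences and classicalization}

\begin{definition}\label{def:div}
A \emph{quantum R\'enyi divergence of order $\alpha$} is a real function $D(\rho\|\sigma)$ of a state $\rho$ and a faithful state $\sigma$, defined in every dimension, with the following properties.
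\begin{itemize}
\item[(R1)] $D(\Phi\rho\|\Phi\sigma)\le D(\rho\|\sigma)$ for every channel $\Phi$ with $\Phi\sigma$ faithful.
\item[(R2)] $D(\rho\otimes\rho'\|\sigma\otimes\sigma')=D(\rho\|\sigma)+D(\rho'\|\sigma')$.
\item[(R3)] $D=\Dcl$ on commuting pairs.
\item[(R4)] $D(\cdot\|\sigma)$ is lower semicontinuous.
\end{itemize}
It is \emph{smooth} if, for each $\sigma$, the function $D(\cdot\|\sigma)$ is $C^\infty$ in some neighbourhood of $\sigma$.
\end{definition}

We assume neither convexity nor a rule for direct sums.

\begin{definition}\label{def:cl}
$D$ \emph{classicalizes at} $(\sigma,L)$ if there is a probability measure $\omega$ on $J=[\lambda_{\min}(L),\lambda_{\max}(L)]$ such that, for all $r\ge0$ and both signs,
\[
V(r;\pm L)=\sup\Bigl\{\pm\int\ell\,dP(\ell):\ P\text{ a probability measure on }J,\ \Dcl(P\|\omega)\le r\Bigr\}.
\]
It \emph{classicalizes} if this holds at every $(\sigma,L)$.
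\end{definition}

Thus one measure describes both ends of the uncertainty interval. The sandwiched divergence classicalizes in this sense by \cite[Theorem~4.1]{RB}, since the measure constructed there for $-L$ is the reflection of the one for $L$ \cite[\S6]{RB}. The budget used in \cite{RB} is an increasing function of $r$.

We extend $D$ to all $\sigma\ge0$ whose support contains that of $\rho$, by restricting to the support of $\sigma$ and setting $D(\rho\|\lambda\sigma)=D(\rho\|\sigma)-\log\lambda$. Properties (R1)--(R3) persist. When $\sigma$ is not normalized, $\omega$ is given total mass $\tr\sigma$. The next facts are standard.

\begin{lemma}[Basic bounds]\label{lem:basic}
Let $D$ satisfy (R1)--(R3).
\begin{itemize}
\item[(i)] $D(\rho\oplus0\|\sigma\oplus\tau)=D(\rho\|\sigma)$ for $\tau\ge0$.
\item[(ii)] If $\sigma\le\sigma'$, then $D(\rho\|\sigma')\le D(\rho\|\sigma)$.
\item[(iii)] Let $\sigma>0$, let $\sigma^{-1/2}\rho\sigma^{-1/2}=\sum_j\lambda_jE_j$ be the spectral decomposition, and put $q_j=\tr\sigma E_j$, $p_j=\lambda_jq_j$. Then $D_\alpha(\rho\|\sigma)\le D(\rho\|\sigma)\le\Dcl(p\|q)$.
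\end{itemize}
\end{lemma}

\begin{proof}
The pair in (i) is interconvertible by channels with the tensor product of $(\rho,\sigma)$ and the classical pair $((1,0),(1,\tr\tau/\tr\sigma))$, whose divergence is zero. For (ii), take $\tau=\sigma'-\sigma$ and add the two blocks. The lower bound in (iii) is \cite[\S4.2.2 and Proposition~4.12]{Tom}. The upper bound follows from Matsumoto's preparation $j\mapsto\sigma^{1/2}E_j\sigma^{1/2}/q_j$ \cite{Mat2}.
\end{proof}

\subsection{The partition function}

For $\sigma>0$ and admissible $L$, define
\begin{equation}\label{eq:Z}
Z_\sigma(L)=\max_\rho\ f(\tr L\rho)\,e^{-D(\rho\|\sigma)} .
\end{equation}
The maximum exists by (R4). For the Umegaki relative entropy, $Z_\sigma(L)=\tr e^{\log\sigma+L}$. Write a positive matrix as $R=y\rho$ with $y=\tr R$, and put
\[
G_\sigma(R)=e^{-D(\rho\|\sigma)}f^*\bigl(ye^{D(\rho\|\sigma)}\bigr).
\]
For fixed $y>0$ this is an increasing function of $D(\rho\|\sigma)$. Maximizing first over $y$ gives
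\begin{equation}\label{eq:ZG}
Z_\sigma(L)=\max_{R\ge0}\{\tr LR-G_\sigma(R)\},
\end{equation}
and the best multiple of a given state $\rho$ is
\begin{equation}\label{eq:mult}
R=f'(\tr L\rho)\,e^{-D(\rho\|\sigma)}\rho .
\end{equation}

\begin{lemma}[Transform identity]\label{lem:transform}
Let $D$ satisfy (R1), (R3) and (R4). If $[L,\sigma]=0$, then $Z_\sigma(L)=\tr\sigma f(L)$. If $D$ classicalizes at $(\sigma,L)$ with measure $\omega$, then
\begin{equation}\label{eq:T}
Z_\sigma(aL+bI)=\int f(a\ell+b)\,d\omega(\ell)
\quad\text{for all $a,b\in\mathbb R$ with $aL+bI$ admissible.}
\end{equation}
Conversely, if $G_\sigma$ is convex, then \eqref{eq:T} for a positive measure on $J$ implies classicalization at $(\sigma,L)$.
\end{lemma}

\begin{proof}
Normalize $\sigma$. H\"older's inequality, or the Gibbs principle at $\alpha=1$, gives
\[
\sup_P f\Bigl(\int(a\ell+b)\,dP\Bigr)e^{-\Dcl(P\|\omega)}=\int f(a\ell+b)\,d\omega ,
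\]
with optimizer $dP\propto f'(a\ell+b)\,d\omega$ unless both sides vanish. The first claim follows by pinching $\rho$ in a common eigenbasis of $L$ and $\sigma$. For $a\ge0$ we have
\[
Z_\sigma(\pm aL+bI)=\sup_{r\ge0}e^{-r}f\bigl(aV(r;\pm L)+b\bigr),
\]
and likewise on the classical side. This proves \eqref{eq:T}.

The ball of radius $r$ is $\{R\ge0:\tr R=1,\ G_\sigma(R)\le q\}$ with $q=e^{-r}f^*(e^r)$. If $G_\sigma$ is convex and $r>0$, Lagrange duality gives
\[
V(r;\pm L)=\inf_{a>0,\ b}\ a^{-1}\{q-b+Z_\sigma(\pm aL+bI)\},
\]
the infimum being over admissible arguments. After inserting \eqref{eq:T} and minimizing over the scale, this is the classical dual \cite[Lemma~4.1]{RB}. Finally $Z_\sigma(aL)\ge f(a\tr L\sigma)$ with equality at $a=0$. So $\omega$ has mean $\tr L\sigma$, which is the case $r=0$.
\end{proof}

\subsection{The rigidity theorem}

\begin{theorem}[Rigidity]\label{thm:main}
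Let $\frac12<\alpha<\infty$ and let $D$ be a quantum R\'enyi divergence of order $\alpha$. If $\alpha\le1$, assume that $D$ is smooth. The following are equivalent.
\begin{itemize}
\item[(a)] $D=D_\alpha$.
\item[(b)] $D$ classicalizes.
\item[(c)] For every $(\sigma,L)$, \eqref{eq:T} holds with some positive measure on the spectral interval of $L$.
\end{itemize}
For $\alpha>1$, it is enough to assume (b) or (c) in dimension two.
\end{theorem}

We have seen (a)$\Rightarrow$(b)$\Rightarrow$(c). Sections~\ref{sec:pure}--\ref{sec:small} prove (c)$\Rightarrow$(a).

\begin{corollary}[Converse to Stahl's theorem]\label{cor:stahl}
Let $D$ be a smooth quantum R\'enyi divergence of order one. Suppose that for every $(\sigma,L)$ the function $t\mapsto Z_\sigma(tL)$, $t\in\mathbb R$, is the Laplace transform of a positive measure. Then $D(\rho\|\sigma)=\tr\rho(\log\rho-\log\sigma)$.
\end{corollary}

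\begin{proof}
For normalized $\sigma$ we have $Z_\sigma(tL)\le e^{\lambda_{\max}(tL)}$, so the measure is carried by the spectral interval. Since $Z_\sigma(L+bI)=e^bZ_\sigma(L)$, condition (c) holds.
\end{proof}

The theorem applies to the $\alpha$-$z$ divergences in their data-processing range \cite{AD,Zhang} and to the geometric divergences of order at most two \cite{Mat2}, including the Belavkin--Staszewski relative entropy. It also applies to finite mixtures of these at a fixed order. For $\alpha>\frac12$, none of them classicalizes unless it is the sandwiched divergence.

\section{Reduction to pure qubit states}\label{sec:pure}

In this section $D$ is any quantum R\'enyi divergence of order $\alpha>\frac12$. Classicalization is not used.

\subsection{The rotation cost}

For a unit vector $\psi$, let $X$ be the outcome of measuring $-\log\sigma$ in the state $\psi$. Then $D_\alpha(\psi\|\sigma)=K_s(X)$, and the upper bound in Lemma~\ref{lem:basic}(iii) is $K_1(X)$.

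\begin{proposition}[Pure states]\label{prop:pure}
There is a probability measure $m$ on $[-1,1]$ such that $D(\psi\|\sigma)=\int K_a(X)\,dm(a)$ for all $\psi,\sigma$. In particular, as $\theta\to0$,
\begin{equation}\label{eq:kappa}
D(\psi_\theta\|\sigma_N)=\kappa(N)\theta^2+O(\theta^4),
\qquad\kappa(N):=\int\kappa_a(N)\,dm(a)\ \ge\ \kappa_s(N).
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:basic}(i) we may restrict to the span of the components of $\psi$ in the eigenspaces of $\sigma$. Hence $D(\psi\|\sigma)=\phi(X)$ depends only on the law of $X$. Every finitely supported law occurs, and $\phi(c)=c$ for constants. By (R2), $\phi$ is additive on independent sums. If $X\le Y$ on a finite probability space with weights $p_i$, take $\psi=(\sqrt{p_i})_i$ and diagonal references; Lemma~\ref{lem:basic}(ii) gives $\phi(X)\le\phi(Y)$. So $\phi$ is $1$-Lipschitz in the supremum norm, and it extends with the same properties to bounded random variables.

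By \cite[Theorem~1]{MPST}, a law-invariant, monotone, additive functional on bounded random variables that fixes constants has the form $\int K_a\,dm(a)$, for a probability measure $m$ on $[-\infty,\infty]$.

Let $X$ equal $N$ with probability $\varepsilon$, and $0$ otherwise. Divide $K_s\le\phi\le K_1$ by $\varepsilon$ and let $\varepsilon\to0$. Fatou's lemma gives $\int|\kappa_a(N)|\,dm(a)\le e^{|N|}-1$ for every $N$. Letting $N\to\pm\infty$ shows that $m$ is carried by $[-1,1]$. The expansion in \eqref{eq:kappa} follows, and the inequality there comes from $\phi\ge K_s$.
\end{proof}

The proof of the next statement is a short version of the regularized Uhlmann theorem \cite{MSR}.

\begin{proposition}[Reduction]\label{prop:reduce}
If $\kappa(N)=\kappa_s(N)$ on a nonempty open interval, then $D=D_\alpha$.
\end{proposition}

\begin{proof}
Differentiation gives $\int e^{aN}dm(a)=e^{sN}$ on the interval. So $m=\delta_s$, and $D=D_\alpha$ whenever the first argument is pure.

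Let $\rho,\sigma$ be faithful. Let $k$ be the number of distinct eigenvalues of $\sigma$, and let $\bar\rho$ be the pinching of $\rho$ by its eigenspaces, so that $\rho\le k\bar\rho$. For $j\in\mathbb Z$ let $E_j$ be the spectral projection of $\bar\rho\sigma^{-1}$ for $(2^{j-1},2^j]$. Keep only the nonzero $E_j$, and let $k'$ be their number. For a purification $\psi$ of $\rho$, put
\[
\xi_j=(E_j\otimes I)\psi,\qquad p_j=\|\xi_j\|^2=\tr E_j\bar\rho,\qquad
\tilde\sigma=\sum_j\frac{|\xi_j\rangle\langle\xi_j|}{k2^j}.
\]
The marginal of $\tilde\sigma$ is $\sum_jE_j\rho E_j/(k2^j)\le\sum_j2^{-j}E_j\bar\rho\le\sigma$. The variable $X$ of the pair $(\psi,\tilde\sigma)$ equals $\log(k2^j/p_j)$ with probability $p_j$. By (R1), Lemma~\ref{lem:basic}(ii) and the power mean inequality,
\begin{align*}
D(\rho\|\sigma)\le K_s(X)
&=\log k+\frac1s\log\sum_j\bigl(p_j2^{j(\alpha-1)}\bigr)^{1/\alpha}\\
&\le\log(kk')+\frac1{\alpha-1}\log\sum_jp_j2^{j(\alpha-1)}
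\le\log(2kk')+\Dcl(\bar\rho\|\sigma).
\end{align*}
At $\alpha=1$ these bounds on $K_s(X)$ are read as limits. Also $\Dcl(\bar\rho\|\sigma)\le D_\alpha(\rho\|\sigma)$.

Apply this to $(\rho^{\otimes n},\sigma^{\otimes n})$, for which $kk'$ grows polynomially. Additivity gives $D(\rho\|\sigma)\le D_\alpha(\rho\|\sigma)$, and (R4) extends the bound to singular $\rho$. The reverse inequality is Lemma~\ref{lem:basic}(iii).
\end{proof}

\subsection{Nearly pure states}

The maximizers in \eqref{eq:Z} need not be pure. We therefore need to know that a little noise cannot make rotation much cheaper, however small the angle is compared with the noise.

\begin{lemma}[Distillation]\label{lem:distill}
Let $N\in\mathbb R$ and $\kappa'<\kappa(N)$. There is $\gamma_0\in(0,\frac12)$ such that
\[
D(\rho_{\theta,\gamma}\|\sigma_N)\ge D(\rho_{0,\gamma}\|\sigma_N)+\kappa'\theta^2
\qquad\text{for }|\theta|<\gamma_0,\ 0\le\gamma<\gamma_0 .
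\]
\end{lemma}

\begin{proof}
Write $\sigma=\sigma_N$. Both sides are even in $\theta$. Take any sequence $(\theta,\gamma)\to(0,0)$ with $\theta>0$, fix $T>0$, and put $n=\lfloor T/\theta^2\rfloor$. All limits in Steps 1--3 are along this sequence.

\emph{Step 1: blocks.} Split $(\mathbb C^2)^{\otimes n}$ into orthogonal irreducible $GL_2$-modules, indexed by $b$. On block $b$, the operator $Y^{\otimes n}$ acts as $(\det Y)^{(n-j)/2}\Sym^jY$, where $j=j(b)$. The block has an orthonormal basis $|i\rangle$, $0\le i\le j$, where $|i\rangle$ is a combination of binary strings with $i+(n-j)/2$ ones.

The block of $\sigma^{\otimes n}$ is $Q_b\diag(w^i)$ for a scalar $Q_b>0$. The block of $\rho_{\theta,\gamma}^{\otimes n}$ is $P_b\tau_j$, where $\tau_j$ is the normalization of $\Sym^j\rho_{\theta,\gamma}$ and $P_b$ does not depend on the angle. Let $\pi_j$ be the diagonal of $\tau_j$, and $\pi_j^0$ the same diagonal at angle zero.

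For fixed $y\ge1$, the eigenvalues of $\rho_{\theta,\gamma}\diag(1,y)$ are $\lambda_+=1-\gamma+O(\theta^2)$ and $\lambda_-=O(\gamma)$. Hence, uniformly in $j\le n$,
\begin{equation}\label{eq:tail}
\sum_i\pi_j(i)y^i\le\Bigl(\frac{\lambda_+}{1-\gamma}\Bigr)^j\frac1{1-\lambda_-/\lambda_+}=O(1).
\end{equation}
The same holds for $\pi_j^0$.

Call $b$ \emph{typical} if $j\ge(1-\delta)n$, where $\delta=\gamma^{\alpha/2}+\theta$. The state $\tau_j$ is within $O(\gamma)$ of $\psi_\theta^{\otimes j}$ in trace norm. So, uniformly over typical blocks,
\begin{equation}\label{eq:coh}
\langle i|\tau_j|i'\rangle\longrightarrow e^{-T}\frac{T^{(i+i')/2}}{\sqrt{i!\,i'!}}
\qquad\text{for fixed }i,i'.
\end{equation}

\emph{Step 2: a channel.} Measure $b$. On a typical block, measure the projection onto the span of $|0\rangle,|1\rangle$, with outcome $*$, together with the projections onto the $|i\rangle$, $i\ge2$. On the other blocks, measure $i$. Let $P'$ be the law of the outcome under $\rho_{\theta,\gamma}^{\otimes n}$, and put
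\[
Q'(b,*)=Q_b,\qquad Q'(b,i)=\|\sigma^{-1}\|\,Q_bw^i .
\]
After the outcome $(b,*)$ we hold a qubit with reference $Q_b\sigma$. By \eqref{eq:coh}, its state $\rho_b$ converges uniformly to $\psi=(1,\sqrt T)/\sqrt{1+T}$. Choose $\eta\to0$ so slowly that
\[
\tau:=(1-\eta)|\psi\rangle\langle\psi|+\eta I/2\ \ge\ (1-\eta)\rho_b
\]
for all typical $b$. After $(b,*)$, apply the channel $Y\mapsto(1-\eta)Y+(\tr Y)(\tau-(1-\eta)\rho_b)$. After any other outcome, prepare $\tau$. Keep the outcome in both cases.

This procedure sends $\rho_{\theta,\gamma}^{\otimes n}$ exactly to $\tau\otimes P'$. It sends $\sigma^{\otimes n}$ to an operator bounded by $(1+O(\eta))\,\sigma\otimes Q'$. Therefore
\begin{equation}\label{eq:dist}
nD(\rho_{\theta,\gamma}\|\sigma)\ge D(\tau\|\sigma)+\Dcl(P'\|Q')-o(1).
\end{equation}

\emph{Step 3: the classical term.} For blocks with $P_b>0$, let
\[
d_b=\Dcl\bigl(P'(b,\cdot)/P_b\,\big\|\,Q'(b,\cdot)/Q_b\bigr),\qquad d_b^0=\Dcl\bigl(\pi_j^0\,\big\|\,(w^i)_i\bigr).
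\]
The formula for the classical divergence gives
\[
\Dcl(P'\|Q')-nD(\rho_{0,\gamma}\|\sigma)=K_{\alpha-1}(d_b-d_b^0),
\]
where $b$ is random with weights proportional to $P_b^\alpha Q_b^{1-\alpha}e^{(\alpha-1)d_b^0}$. These are the block probabilities of $\tilde\rho^{\otimes n}$, where $\tilde\rho\propto\rho_{0,\gamma}^\alpha\sigma^{1-\alpha}$. In that state the expected number of ones is $O(n\gamma^\alpha)$. Every string in an atypical block has more than $\delta n/2$ ones, so these blocks have probability $O(\gamma^\alpha/\delta)\to0$.

By \eqref{eq:tail} with $y$ large, $d_b$ and $d_b^0$ are uniformly bounded. By \eqref{eq:tail} and \eqref{eq:coh}, uniformly over typical blocks, $d_b^0\to0$ and $d_b\to d(T)$. Here $d(T)$ is the classical divergence of
\[
\bigl(e^{-T}(1+T),\ (e^{-T}T^i/i!)_{i\ge2}\bigr)
\quad\text{from}\quad
\bigl(1,\ (\|\sigma^{-1}\|w^i)_{i\ge2}\bigr).
\]

\emph{Step 4: conclusion.} By \eqref{eq:dist} and (R4),
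\[
T\liminf\frac{D(\rho_{\theta,\gamma}\|\sigma)-D(\rho_{0,\gamma}\|\sigma)}{\theta^2}\ge D(\psi\|\sigma)+d(T).
\]
As $T\to0$, we have $D(\psi\|\sigma)=\kappa(N)T+O(T^2)$. Also $d(T)=O(T^{\min(2,2\alpha)}|\log T|)$, which is $o(T)$ because $\alpha>\frac12$. So the lower limit is at least $\kappa(N)$ along every sequence.
\end{proof}

\section{Rigidity for $\alpha>1$}\label{sec:big}

\subsection{A rotated projection}

This subsection applies to every $\alpha>\frac12$. Assume (c) in dimension two, fix $N$, and write $Z=Z_{\sigma_N}$. Let $\omega_\theta$ be a measure on $[0,1]$ satisfying \eqref{eq:T} for $(\sigma_N,\Pi_\theta)$. Its mass is $1+w$.

As $t\to-\infty$, the function $f(tv)$ decreases to the indicator of $v=0$. By compactness and (R4), $Z(t\Pi_\theta)$ decreases to $e^{-D(\psi_\theta\|\sigma_N)}$. Thus
\[
\omega_\theta(\{0\})=1-\kappa(N)\theta^2+O(\theta^4).
\]
The pair $(\sigma_N,I-\Pi_\theta)$ is unitarily equivalent to $(w\sigma_{-N},\Pi_\theta)$. Hence
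\begin{equation}\label{eq:reflect}
\text{the image of $\omega_\theta/w$ under $v\mapsto1-v$ satisfies \eqref{eq:T} for }(\sigma_{-N},\Pi_\theta).
\end{equation}
In particular $\omega_\theta(\{1\})=w-w\kappa(-N)\theta^2+O(\theta^4)$.

It follows that along some sequence $\theta\to0$, which we now fix, the measures $\theta^{-2}\omega_\theta|_{(0,1)}$ converge weakly to a positive measure $\nu$ on $[0,1]$ of mass $\kappa(N)+w\kappa(-N)$. For admissible $t$,
\begin{equation}\label{eq:g}
g(t):=\lim\frac{Z(t\Pi_\theta)-Z(t\Pi_0)}{\theta^2}
=\int f(tv)\,d\nu(v)-\kappa(N)-w\kappa(-N)f(t).
\end{equation}

\begin{lemma}[Strong fields]\label{lem:field}
If $\alpha>1$, then
\[
g(t)=-\frac{|t|\,\kappa(N)}{|t|+\kappa(N)}\qquad\text{for }t<-1/s .
\]
If $\frac12<\alpha\le1$, then $\lim_{t\to-\infty}g(t)\le-\kappa(N)$.
\end{lemma}

\begin{proof}
For $t<0$ put
\[
\gamma_t=\frac{wf'(t)}{1+wf'(t)},\qquad c_t=\frac{|t|(1-2\gamma_t)}{1+st\gamma_t}.
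\]
The only maximizer in \eqref{eq:Z} for $t\Pi_0$ is $\diag(1-\gamma_t,\gamma_t)$. Indeed $D\ge D_\alpha$, and the two partition functions agree at $t\Pi_0$, so a maximizer for $D$ is also one for $D_\alpha$. The latter is unique because the function $G_\sigma$ of the sandwiched divergence is strictly convex.

Fix $\kappa'<\kappa(N)$ and take $\gamma_0$ from Lemma~\ref{lem:distill}. Suppose that $\gamma_t<\gamma_0$ and $c_t+\kappa'>0$. By (R4), maximizers for $t\Pi_\theta$ converge to $\rho_{0,\gamma_t}$ as $\theta\to0$. Diagonal unitaries preserve $D$, so the maximizers can be chosen real. They then have the form $\rho_{\theta',\gamma}$ with $(\theta',\gamma)\to(0,\gamma_t)$. We have
\[
\tr\rho_{\theta',\gamma}\Pi_\theta=\gamma+(1-2\gamma)\sin^2(\theta-\theta'),\qquad(\log f)'(x)=\frac1{1+sx}.
\]
Lemma~\ref{lem:distill} therefore gives
\[
\log Z(t\Pi_\theta)\le\bigl[\log f(t\gamma)-D(\rho_{0,\gamma}\|\sigma_N)\bigr]-(c_t+o(1))(\theta-\theta')^2-\kappa'\theta'^2 .
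\]
The bracket is at most $\log Z(t\Pi_0)$. Maximizing the rest over $\theta'$ yields
\begin{equation}\label{eq:gupper}
g(t)\le-Z(t\Pi_0)\,\frac{c_t\kappa'}{c_t+\kappa'} .
\end{equation}

Let $\alpha\le1$ and $t\to-\infty$. Then $t\gamma_t\to0$, $c_t\to\infty$ and $Z(t\Pi_0)\to1$. The limit of $g$ exists by \eqref{eq:g}, and \eqref{eq:gupper} gives the second claim.

Let $\alpha>1$ and $t<-1/s$. Then $\gamma_t=0$, $c_t=|t|$ and $Z(t\Pi_0)=1$. Moreover $|t|+\kappa(N)>1/s+\kappa_s(N)>0$. Letting $\kappa'\uparrow\kappa(N)$ in \eqref{eq:gupper} gives one inequality. The other follows from \eqref{eq:kappa}, by using $\psi_{\theta'}$ with $\theta'=|t|\theta/(|t|+\kappa(N))$ as a trial state.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} for $\alpha>1$}

Fix $N>0$ and put $\alpha'=1/s$, $k_+=s\kappa(N)$, $k_-=s\kappa(-N)$. By \eqref{eq:kappa},
\begin{equation}\label{eq:kpm}
1+k_+\ge e^{sN}>1,\qquad1+k_-\ge e^{-sN}.
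\end{equation}
Take $t=-1/(su)$ with $0<u<1$. Then \eqref{eq:g} and Lemma~\ref{lem:field} give
\[
\int(u-v)_+^{\alpha'}\,d\nu(v)=\frac{\alpha'k_+^2\,u^{\alpha'+1}}{1+k_+u}
=\alpha'(\alpha'+1)k_+^2\int_0^u\frac{(u-v)^{\alpha'}}{(1+k_+v)^{\alpha'+2}}\,dv .
\]
The second equality is the substitution $y=(u-v)/(1+k_+v)$. The left side determines $\nu$ on $[0,1)$: convolve it with $u_+^{n-\alpha'-1}$ for an integer $n>\alpha'$, and differentiate $n+1$ times.

By \eqref{eq:reflect}, the same computation applies at $-N$ to the reflection of $\nu/w$. We obtain two formulas for the density of $\nu$ on $(0,1)$, and hence
\[
\frac{k_+^2}{(1+k_+v)^{\alpha'+2}}=\frac{w\,k_-^2}{(1+k_-(1-v))^{\alpha'+2}},\qquad0<v<1 .
\]
Since $k_+\ne0$, the ratio $(1+k_+v)/(1+k_-(1-v))$ is constant. Its values at the two endpoints give $(1+k_+)(1+k_-)=1$. This forces $1+k_+=e^{sN}$ in \eqref{eq:kpm}. So $\kappa(N)=\kappa_s(N)$ for all $N>0$, and Proposition~\ref{prop:reduce} gives $D=D_\alpha$. \qed

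\section{Rigidity for $\frac12<\alpha\le1$}\label{sec:small}

Throughout this section $\frac12<\alpha\le1$, and $D$ is smooth and satisfies (c).

\subsection{Holomorphic continuation}

Condition (c) continues $Z_\sigma$ along complex lines through the origin. As in Forelli's theorem \cite{For}, smoothness at the origin joins these continuations together.

\begin{lemma}[Continuation]\label{lem:holo}
$Z_\sigma$ extends holomorphically to the tube of matrices $X+iY$ with $X,Y$ Hermitian and $I+sX>0$.
\end{lemma}

\begin{proof}
Normalize $\sigma$. We have $D(\rho\|\sigma)\ge D_{1/2}(\rho\|\sigma)\ge\frac14\|\rho-\sigma\|_1^2$. So the Hessian of $D(\cdot\|\sigma)$ at $\sigma$ is positive definite, and the maximizers in \eqref{eq:Z} tend to $\sigma$ as $L\to0$. By the implicit function theorem, $Z_\sigma$ is $C^\infty$ near $0$.

Let $\omega_L$ be the measure in \eqref{eq:T}. All derivatives $f^{(k)}(0)$ are positive, so
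\[
M_k(L):=\int\ell^k\,d\omega_L=\frac1{f^{(k)}(0)}\frac{d^k}{dt^k}Z_\sigma(tL)\Big|_{t=0}
\]
is a homogeneous polynomial of degree $k$, with $|M_k(L)|\le\|L\|^k$ for Hermitian $L$. In particular $\omega_L$ is unique, and $\omega_{L+cI}$ is its translate.

By Bernstein's lemma, a polynomial of degree at most $k$ that is bounded by $1$ on $[-\delta,\delta]$ is bounded by $(1+2|x|/\delta)^k$ at $x\in\mathbb C$. Hence
\begin{equation}\label{eq:bern}
|M_k(X+xY)|\le(\|X\|+\delta\|Y\|)^k(1+2|x|/\delta)^k .
\end{equation}
Taking $\delta=1$ and $x=i$ shows that $\mathcal E=\sum_kM_k/k!$ is entire. Taking $x=i/\tau$ and $\delta=|\tau|^{-1/2}$ shows that $\tau\mapsto\mathcal E(\tau X+iY)$ has exponential type at most $\|X\|$. On the imaginary axis this function is bounded by $1$, since $\mathcal E(iL)=\int e^{i\ell}d\omega_L$.

The Phragm\'en--Lindel\"of theorem gives $|\mathcal E(X+iY)|\le e^{\|X\|}$. Shift $X$ to make it positive and use $\mathcal E(L+cI)=e^c\mathcal E(L)$. This improves the bound to
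\[
|\mathcal E(X+iY)|\le e^{\lambda_{\max}(X)} .
\]
For $\alpha=1$ we have $Z_\sigma=\mathcal E$. For $\alpha<1$ and $p=-1/s$,
\[
Z_\sigma(L)=\frac1{\Gamma(p)}\int_0^\infty\tau^{p-1}e^{-\tau}\,\mathcal E(\tau L/p)\,d\tau ,
\]
and the integral converges locally uniformly on the tube.
\end{proof}

A maximizer in \eqref{eq:ZG} is a subgradient of $Z_\sigma$, so it equals $\nabla Z_\sigma(L)$. Thus
\begin{equation}\label{eq:leg}
G_\sigma(\nabla Z_\sigma(L))=\tr L\nabla Z_\sigma(L)-Z_\sigma(L).
\end{equation}

\subsection{The Hessian at a commuting pair}

Let $\sigma=\diag(\sigma_i)$, and let $L_0=\diag(l_i)$ be admissible. Invariance under diagonal unitaries and Lemma~\ref{lem:transform} give
\begin{equation}\label{eq:hess}
Z_\sigma(L_0+X)=\sum_i\sigma_if(l_i+X_{ii})+\sum_{i<j}h_{ij}|X_{ij}|^2+O(\|X\|^3)
\end{equation}
for some real $h_{ij}$. The next lemma is an infinitesimal substitute for a direct-sum rule; see \cite{Roy} for such rules.

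\begin{lemma}[Locality]\label{lem:local}
Each $h_{ij}$ is positive and equals the corresponding coefficient of the two-level system with reference $\diag(\sigma_i,\sigma_j)$ and observable $\diag(l_i,l_j)$.
\end{lemma}

\begin{proof}
Put $R=\nabla Z_\sigma(L_0)=\sigma f'(L_0)$. Every positive definite diagonal matrix arises in this way. By Lemma~\ref{lem:basic}(iii), $G_\sigma$ is bounded above by
\[
\hat G_\sigma(Y)=\tr\sigma f^*(\sigma^{-1/2}Y\sigma^{-1/2}),
\]
with equality on diagonal matrices. Let $F_{ij}=|i\rangle\langle j|+|j\rangle\langle i|$, and let $\hat H_{ij}$ be the coefficient of $y^2$ in $\hat G_\sigma(R+yF_{ij})$. Using $R+yF_{ij}$ as a trial matrix in \eqref{eq:ZG} gives $h_{ij}\ge1/\hat H_{ij}>0$.

So $\nabla Z_\sigma$ is a local diffeomorphism at $L_0$. By \eqref{eq:leg}, $G_\sigma$ is smooth near $R$, with Hessian inverse to that of $Z_\sigma$. The coefficient of $y^2$ in $G_\sigma(R+yF_{ij})$ is therefore $H_{ij}=1/h_{ij}\le\hat H_{ij}$. We regard $H_{ij}$ and $\hat H_{ij}$ as functions of the diagonal pair $\mathsf p=(R,\sigma)$.

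Let $\mathsf p'=(R',\sigma')$ be another diagonal pair. Put $q_k=(R_k')^\alpha(\sigma_k')^{1-\alpha}$, $|q|=\sum_kq_k$ and
\[
\pi_{\mathsf p'}(k)=(R_k')^2\,H_{ik,jk}(\mathsf p\otimes\mathsf p')/|q| .
\]
Additivity gives
\[
G_{\sigma\otimes\sigma'}((R+yF_{ij})\otimes R')-G_{\sigma\otimes\sigma'}(R\otimes R')
=|q|\,\bigl(G_\sigma(R+yF_{ij})-G_\sigma(R)\bigr).
\]
Hence the positive measure $\pi_{\mathsf p'}$ has mass $H_{ij}(\mathsf p)$. Applying this with $\mathsf p\otimes\mathsf p'$ in place of $\mathsf p$ shows that every one-coordinate marginal of $\pi_{(\mathsf p')^{\otimes n}}$ is $\pi_{\mathsf p'}$.

Since $\hat G$ is additive over direct sums, $\hat H_{ik,jk}(\mathsf p\otimes\mathsf p')=\hat H_{ij}(\mathsf p)q_k/(R'_k)^2$. Applied to tensor powers, this gives
\[
\pi_{(\mathsf p')^{\otimes n}}\le\hat H_{ij}(\mathsf p)\,(q/|q|)^{\otimes n},
\]
with a constant independent of $n$. Integrate the empirical frequency of $k$ against the left side. The result is $\pi_{\mathsf p'}(k)$ for every $n$, and by the law of large numbers it tends to $H_{ij}(\mathsf p)q_k/|q|$. Thus
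\begin{equation}\label{eq:tensorH}
H_{ik,jk}(\mathsf p\otimes\mathsf p')=H_{ij}(\mathsf p)\,q_k/(R_k')^2 .
\end{equation}

Now let $\mathsf p'$ be the restriction of $\mathsf p$ to $\{i,j\}$. Exchanging the basis vectors $|ij\rangle$ and $|ji\rangle$ preserves $\mathsf p\otimes\mathsf p'$, so $H_{ii,ji}=H_{ii,ij}$. Applying \eqref{eq:tensorH} to each tensor factor gives $H_{ij}(\mathsf p)=H_{ij}(\mathsf p')$.
\end{proof}

\subsection{Two copies of a qubit}

Define $L\boxplus L'=L\otimes I+I\otimes L'+sL\otimes L'$. On scalars, both $f$ and $f'$ turn $\boxplus$ into multiplication. In particular, for admissible scalars $b$,
\begin{equation}\label{eq:scale}
Z_{\lambda\sigma}(L\boxplus b)=\lambda f(b)Z_\sigma(L).
\end{equation}

Fix $\sigma=\sigma_N$. Parametrize admissible $t$ by $\beta=\log f'(t)$, and put
\[
z=1+st=e^{(\alpha-1)\beta},\qquad\zeta=wf'(t)=we^\beta .
\]
Then $f(t)=e^{\alpha\beta}$, and $t=\beta$ when $\alpha=1$. The operation $\boxplus$ becomes addition in $\beta$.

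Let $h=h_w(\beta)$ be the coefficient $h_{01}$ in \eqref{eq:hess} at $L_0=\diag(0,t)$. By Lemma~\ref{lem:holo} it is holomorphic on the strip
\[
S=\{\beta\in\mathbb C:\ (1-\alpha)|\Im\beta|<\pi/2\},
\]
on which $\Re z>0$. Because $\alpha>\frac12$, this strip contains $\Sigma=\{|\Im\beta|\le\pi\}$. Define
\[
A=th+1-\zeta,\qquad B=h+s\zeta .
\]
Both functions are holomorphic on $S$ and real on the real axis.

\begin{proposition}[Two-copy identity]\label{prop:two}
If $\Im\beta=\pi$, then $A(\beta)B(\bar\beta)=A(\bar\beta)B(\beta)$.
\end{proposition}

\begin{proof}
First let $\beta,\beta'$ be real. Primes on $t,z,\zeta,h,A,B$ denote values at $\beta'$. Put
\[
L=\begin{pmatrix}0&\varepsilon\\\varepsilon&t\end{pmatrix},\qquad
L'=\begin{pmatrix}0&\varepsilon\\\varepsilon&t'\end{pmatrix},\qquad\mathbf L=L\boxplus L',
\]
and let $R=\nabla Z_\sigma(L)$, $R'=\nabla Z_\sigma(L')$ and $\mathbf R=\nabla Z_{\sigma\otimes\sigma}(\mathbf L)$.

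\emph{Step 1: first order.} By Lemma~\ref{lem:local} and \eqref{eq:scale}, the coefficients \eqref{eq:hess} of the two-copy system at $\varepsilon=0$ are
\begin{equation}\label{eq:six}
\begin{gathered}
h_{00,10}=h,\qquad h_{00,01}=h',\qquad h_{01,11}=\frac{\zeta'h}{z'},\qquad h_{10,11}=\frac{\zeta h'}z,\\
h_{00,11}=h_{w^2}(\beta+\beta'),\qquad h_{10,01}=\frac{\zeta-\zeta'}{t-t'} .
\end{gathered}
\end{equation}
For the last one, note that the reference equals $wI$ on the span of $|10\rangle,|01\rangle$. That two-level partition function is therefore $w\tr f(\cdot)$, whose coefficient is the divided difference of $wf'$.

In the basis $00,10,01,11$ we obtain
\[
\mathbf L=\begin{pmatrix}
0&\varepsilon&\varepsilon&s\varepsilon^2\\
\varepsilon&t&s\varepsilon^2&\varepsilon z\\
\varepsilon&s\varepsilon^2&t'&\varepsilon z'\\
s\varepsilon^2&\varepsilon z&\varepsilon z'&t\boxplus t'
\end{pmatrix},\qquad
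\mathbf R=\begin{pmatrix}
1&\varepsilon h&\varepsilon h'&0\\
\varepsilon h&\zeta&0&\varepsilon\zeta h'\\
\varepsilon h'&0&\zeta'&\varepsilon\zeta'h\\
0&\varepsilon\zeta h'&\varepsilon\zeta'h&\zeta\zeta'
\end{pmatrix}+O(\varepsilon^2).
\]
Thus $\mathbf R$ agrees with $R\otimes R'$ to first order. Write $\mathbf R-R\otimes R'=\varepsilon^2C+O(\varepsilon^3)$.

\emph{Step 2: one entry of $C$.} The function $Z_{\sigma\otimes\sigma}$ is invariant under unitaries of the span of $|10\rangle,|01\rangle$. Differentiating this invariance gives $[\mathbf R,\mathbf L]_{10,01}=0$. Since $\mathbf R_{10,01}=\varepsilon^2(hh'+C_{10,01})+O(\varepsilon^3)$, the terms of order $\varepsilon^2$ give
\[
(t-t')(hh'+C_{10,01})=h-h'+s(\zeta-\zeta')+z'\zeta h'-z\zeta'h .
\]
With $z=1+st$ and $z'=1+st'$, this rearranges to
\begin{equation}\label{eq:C}
C_{10,01}=C_{01,10}=\frac{A'B-AB'}{t-t'} .
\end{equation}
The two entries agree because $C$ is Hermitian and the right side is real.

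\emph{Step 3: additivity.} By (R2), \eqref{eq:mult} and the multiplicativity of $f$ and $f'$,
\[
Z_\sigma(L)Z_\sigma(L')=\tr\mathbf L(R\otimes R')-G(R\otimes R'),\qquad G:=G_{\sigma\otimes\sigma}.
\]
As shown in the proof of Lemma~\ref{lem:local}, $G$ is smooth near $\mathbf R$ for small $\varepsilon$, and $\nabla G(\mathbf R)=\mathbf L$ by \eqref{eq:leg}. Taylor's formula gives
\begin{align}
Z_{\sigma\otimes\sigma}(\mathbf L)-Z_\sigma(L)Z_\sigma(L')
&=G(R\otimes R')-G(\mathbf R)-\tr\mathbf L(R\otimes R'-\mathbf R)\notag\\
&=\varepsilon^4\Bigl(\sum_a\frac{C_{aa}^2}{2(\sigma\otimes\sigma)_{aa}f''(l_a)}+\sum_{a<b}\frac{C_{ab}C_{ba}}{h_{ab}}\Bigr)+O(\varepsilon^5).\label{eq:four}
\end{align}
Here $a,b$ run over the four basis vectors, and $l_a=\mathbf L_{aa}$.

\emph{Step 4: continuation.} Consider the convex domain $\{(\beta,\beta'):\beta,\beta',\beta+\beta'\in S\}$. By Lemma~\ref{lem:holo}, the coefficient of $\varepsilon^4$ on the left of \eqref{eq:four} is holomorphic there. So are all numerators and denominators on the right. The equality of the two coefficients, and \eqref{eq:C}, therefore persist as identities of meromorphic functions.

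Take $\Im\beta=\pi$ and $\beta'=\bar\beta$, avoiding the isolated zeros of $h$. This point lies in the domain. Since $\beta+\beta'$ is real, $h_{00,11}>0$. The first four coefficients in \eqref{eq:six} and the $f''(l_a)$ are also nonzero. But $\zeta=\zeta'$ and $t\ne t'$, so $h_{10,01}=0$.

Every other term of the identity is holomorphic near this point. Hence $C_{10,01}C_{01,10}$ vanishes there. By \eqref{eq:C}, $A'B=AB'$. Continuity covers the zeros of $h$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} for $\frac12<\alpha\le1$}

Let $N>0$ be small. Constants below depend only on $\alpha$.

\emph{Step 1: a bound on the strip.} Expanding $Z(t\Pi_\theta)$ by \eqref{eq:hess} gives $g=t(1-\zeta)+t^2h$. Therefore
\begin{equation}\label{eq:AB}
tA=g,\qquad t^2B=g-t(1-we^{\alpha\beta}).
\end{equation}
Formula \eqref{eq:g} extends holomorphically to $S$, and so do these identities.

For $\beta\in\Sigma$ and $v\in[0,1]$, we have $|f(tv)|\le c\max(1,|e^{\alpha\beta}|)$. This is clear at $\alpha=1$. For $\alpha<1$ it follows from
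\[
|1+stv|\ge\Re(1-v+vz)\ge\cos((1-\alpha)\pi)\min(1,|z|).
\]
By \eqref{eq:kappa}, $\kappa(\pm N)=O(N)$. The measure $\nu$ is positive and has mass $O(N)$. So \eqref{eq:g} gives
\begin{equation}\label{eq:gsmall}
|g|\le O(N)\max(1,|e^{\alpha\beta}|)\qquad\text{on }\Sigma .
\end{equation}

\emph{Step 2: $A/B$ is bounded and holomorphic on $\Sigma$.} On $\Sigma\cap\{|\beta|\ge1\}$, both $|t|$ and $|1-we^{\alpha\beta}|/\max(1,|e^{\alpha\beta}|)$ are bounded below by a positive constant, uniformly for small $N$. By \eqref{eq:AB} and \eqref{eq:gsmall}, $B$ has no zero on this set, and
\[
\frac AB=\frac{g}{g/t-(1-we^{\alpha\beta})}
\]
is bounded on it.

On the circle $|\beta|=1$ we have $B=(e^{\alpha\beta}-1)/t+O(N)$. The main term is holomorphic and has no zero on the closed unit disc; its value at $0$ is $1$. By the maximum principle the estimate holds on the whole disc. So for small $N$, $B$ has no zero there either.

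\emph{Step 3: conclusion.} By Proposition~\ref{prop:two}, $A/B$ is real on both boundary lines of $\Sigma$. Its imaginary part is a bounded harmonic function with zero boundary values. Hence $A/B$ is constant.

At $\beta=N/\alpha$ we have $we^{\alpha\beta}=1$ and $t=\kappa_s(N)\ne0$. There \eqref{eq:AB} gives $A/B=t$. So the constant is $\kappa_s(N)$, and solving \eqref{eq:AB} for $g$ yields
\[
g(t)=-\kappa_s(N)\,\frac{t\,(1-wf(t))}{t-\kappa_s(N)}\longrightarrow-\kappa_s(N)\qquad(t\to-\infty).
\]
Lemma~\ref{lem:field} now gives $\kappa(N)\le\kappa_s(N)$, and \eqref{eq:kappa} gives the reverse inequality. This holds for all small $N>0$, so $D=D_\alpha$ by Proposition~\ref{prop:reduce}. \qed

\section{Sharpness}\label{sec:sharp}

\subsection{The endpoint $\alpha=\frac12$}

Let $\rho\#\sigma$ be the matrix geometric mean. The geometric divergence $D(\rho\|\sigma)=-2\log\tr(\rho\#\sigma)$ is a smooth quantum R\'enyi divergence of order $\frac12$; see \cite{Mat2} for (R1). On pure states it equals $K_1(X)$, so it differs from $D_{1/2}$.

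\begin{proposition}\label{prop:half}
The geometric divergence of order $\frac12$ classicalizes.
\end{proposition}

\begin{proof}
Here $f(x)=1/(1-x)$. The mean $\rho\#\sigma$ is the largest Hermitian $Y$ with $Y\sigma^{-1}Y\le\rho$, and it satisfies this with equality \cite[Chapter~4]{Bhatia}. Hence, for $L<I$,
\[
Z_\sigma(L)=\max_{Y=Y^*\ne0}\frac{(\tr Y)^2}{\tr(I-L)Y\sigma^{-1}Y}.
\]
Give the Hermitian matrices the real inner product $\langle X,Y\rangle=\Re\tr X\sigma^{-1}Y$. Then $\sigma$ is a unit vector and $\tr Y=\langle\sigma,Y\rangle$. The quadratic form $\tr LY\sigma^{-1}Y$ defines a self-adjoint operator $\mathsf L$, linear in $L$, with spectrum in the spectral interval of $L$.

By Cauchy--Schwarz, $Z_\sigma(L)=\langle\sigma,(1-\mathsf L)^{-1}\sigma\rangle$. So \eqref{eq:T} holds with the spectral measure of $\mathsf L$ in the vector $\sigma$. Since the geometric mean is concave, $G_\sigma$ is convex, and Lemma~\ref{lem:transform} applies.
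\end{proof}

\subsection{Dropping additivity}

\begin{proposition}\label{prop:nonadd}
For every $\alpha\in(\frac12,\infty)$ there is a smooth $D^\vee\ne D_\alpha$ that satisfies (R1), (R3) and (R4) and classicalizes.
\end{proposition}

\begin{proof}
Let $\omega_\infty$ be the layer-cake measure of $(\sigma,L)$ \cite{LHC,RB}, defined by
\[
\int(\ell-c)_+\,d\omega_\infty=\tr\bigl(\sigma^{1/2}(L-cI)\sigma^{1/2}\bigr)_+=\max_{0\le\tau\le\sigma}\tr(L-cI)\tau .
\]
It is a probability measure on the spectral interval, covariant under $L\mapsto aL+bI$ for all real $a,b$. Put
\[
Z^\vee_\sigma(L)=\int f\,d\omega_\infty=\int f''(c)\max_{0\le\tau\le\sigma}\tr(L-cI)\tau\ dc .
\]
The second expression shows that $Z_\sigma^\vee$ is convex and nondecreasing in $L$, and that $Z^\vee_\sigma(\Phi^*L)\le Z^\vee_{\Phi\sigma}(L)$ for channels $\Phi$. Define
\[
D^\vee(\rho\|\sigma)=\sup_L\log\frac{f(\tr L\rho)}{Z^\vee_\sigma(L)},
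\]
over admissible $L$ with $f(\tr L\rho)>0$. Then (R1) and (R4) hold. For a diagonal pair, pinching reduces the supremum to diagonal $L$, where $Z_\sigma^\vee(L)=\tr\sigma f(L)$. This gives (R3). The preparation in Lemma~\ref{lem:basic}(iii) then shows that $D^\vee$ is finite.

Covariance gives $Z^\vee_\sigma(L\boxplus b)=f(b)Z^\vee_\sigma(L)$ for $1+sb>0$. Maximizing first over $b$ shows that the Legendre transform of $Z^\vee_\sigma$ is the function $G_\sigma$ built from $D^\vee$, extended by $+\infty$ off the positive cone. So $G_\sigma$ is convex, and by biconjugation $Z^\vee_\sigma$ is the partition function of $D^\vee$. By Lemma~\ref{lem:transform}, $D^\vee$ classicalizes with measure $\omega_\infty$.

For $L\ge0$ and $k\ge2$, the trace formula of \cite{LHC} reads
\[
\int\ell^k\,d\omega_\infty=(k-1)\int_0^\infty\tr\bigl[(\sigma(\sigma+u)^{-1}L)^k\bigr]\,du .
\]
By translation, all moments are homogeneous polynomials in $L$. By \eqref{eq:bern}, $Z^\vee_\sigma$ is analytic near $0$. Its Hessian at $0$ is positive definite and its gradient is $\sigma$, so $D^\vee$ is smooth.

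Finally, if $D^\vee=D_\alpha$, then \eqref{eq:T} would force $\omega_\infty$ and the sandwiched measure of order $\alpha$ to have equal variances. These variances differ whenever $[\sigma,L]\ne0$, by \cite[Theorem~5.3]{RB}.
\end{proof}

\section{Discussion}\label{sec:disc}

Under the hypotheses of Theorem~\ref{thm:main}, the exact classical description of robustness found in \cite{RB} belongs to the sandwiched divergence alone. Proposition~\ref{prop:nonadd} shows where the rigidity comes from. Data processing and classicalization are compatible with other formulas, and it is additivity that excludes them.

Several questions remain. For $\alpha\le1$ we assumed smoothness near the reference state. It enters only through Lemma~\ref{lem:holo}, and we have not shown that it follows from the other axioms. Our definition asks one measure to describe both ends of the uncertainty interval. The proof for $\alpha>1$ uses this through \eqref{eq:reflect}, and we do not treat the weaker one-sided notion. At $\alpha=\frac12$ uniqueness fails, and we have no classification of the solutions. Finally, the theorem does not cover the measured and hockey-stick divergences mentioned in \cite{RB}, which are in general not additive.

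\end{document}
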